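# Optimal control of network-coupled subsystems: A short proof by superposition of costates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Mahajan considered identical linear subsystems coupled through a symmetric matrix, with a quadratic cost whose coupling weights are polynomials of that matrix. Under the usual positivity assumptions on the cost, they showed that the finite horizon optimal feedback is determined by Riccati equations of the size of one subsystem: one for each distinct non-zero eigenvalue, and one more. We give a short, self-contained proof. The costates attached to the eigendirections all satisfy the same linear equations, so their sum certifies optimality. The cost is not decomposed, no subproblems are formed, and the linear quadratic regulator theorem is not invoked. The same computation gives their results for additive Brownian noise and, under stabilizability and detectability, for the infinite horizon.

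## I. Introduction

### A. Motivation

For a network of $n$ subsystems with $d_x$ states each, the linear quadratic regulator (LQR) theorem [1] leads to a Riccati equation of size $nd_x\times nd_x$. The main theorem of Gao and Mahajan [2, Theorem 1] replaces it by equations of size $d_x\times d_x$, provided that the subsystems are identical and all couplings are generated by one symmetric matrix. Their proof decomposes the dynamics and then, using nine auxiliary identities, the cost. It then applies the LQR theorem to a family of local problems.

The literature suggests two shorter routes. The first is an orthogonal change of coordinates that separates the problem into independent regulators. This is used for spatially invariant systems in [3], for dynamically uncoupled agents in [4], [5], and, in terms of invariant subspaces, for graphon systems in [6]. The second is to show that the large Riccati equation has a structured solution built from small ones, in the spirit of [7], [8]. Each of these arguments is a reduction followed by an appeal to the LQR theorem. The point of this paper is that the reduction can be dropped, because one of the standard proofs of the LQR theorem is linear and can be summed over the eigendirections.

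The ingredients are classical. The substitution $p=Px$ for the costate is the sweep method [9]. That a costate certifies optimality in a convex problem is the idea of Mangasarian's sufficiency theorem [10], which for a quadratic cost amounts to the projection theorem [11]. A costate with one Riccati matrix for the mean and another for the fluctuation appears in Yong's work on mean-field control [12]. The matrix representation of the state, the eigenstates and the three optimal control laws below are due to [2]. Only the way these ingredients are combined into a proof is offered as new.

### B. Contributions of this paper

- We prove [2, Theorem 1], including uniqueness of the optimal control, under its original assumptions (A0)–(A2), recalled below. We use only linear algebra and basic facts about differential equations.
- We obtain the infinite horizon result [2, Theorem 2] from the same identity, under its stabilizability and detectability assumptions. Here we quote the standard solvability result for algebraic Riccati equations, as [2] does.
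- We obtain the finite horizon stochastic result [2, Theorem 3], including the optimal cost, by adding the Itô term to that identity. Certainty equivalence is not used.

### C. Notations and definitions

For real matrices of equal size, $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$ and $\|X\|^2=\langle X,X\rangle$. Thus $\langle X,SYN\rangle=\langle S^\top XN^\top,Y\rangle$. The superscripts $k$ and $\ell$ are indices, not powers. We call $(A,B)$ *stabilizable* when $A+BS$ is Hurwitz for some $S$, and $(A,C)$ *detectable* when $A+SC$ is Hurwitz for some $S$. Controls that agree almost everywhere are identified.

## II. System model and problem formulation

### A. System model

Subsystem $i\in\{1,\dots,n\}$ has state $x_i(t)\in\mathbb R^{d_x}$ and control $u_i(t)\in\mathbb R^{d_u}$. These are the columns of $x(t)\in\mathbb R^{d_x\times n}$ and $u(t)\in\mathbb R^{d_u\times n}$. The coupling matrix $M\in\mathbb R^{n\times n}$ is symmetric, the initial state $x(0)$ is given, and
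$$
\dot x=Ax+Bu+DxM+EuM. \tag{1}
$$
Controls are square integrable on bounded intervals. A *trajectory* is a state–control pair that satisfies (1) and starts from the given initial state.

### B. System performance and control objective

Given symmetric weight matrices $G=[g_{ij}]$ and $H=[h_{ij}]$, the running cost is
$$
c(x,u)=\sum_{i,j}\bigl(g_{ij}\,x_i^\top Qx_j+h_{ij}\,u_i^\top Ru_j\bigr)
=\langle QxG,x\rangle+\langle RuH,u\rangle,
$$
and the terminal cost is $c_T(x)=\langle Q_TxG,x\rangle$.

**Problem 1.** Minimize $J(u)=\int_0^T c(x,u)\,dt+c_T(x(T))$ subject to (1).

**Problem 2.** Minimize $J(u)=\int_0^\infty c(x,u)\,dt$ subject to (1).

### C. Assumptions on the model

Let $\lambda^1,\dots,\lambda^L$ be the non-zero eigenvalues of $M$, listed with multiplicity, and put $\lambda^0=0$. The assumptions are those of [2].

- **(A0)** $G=q(M)$ and $H=r(M)$ for real polynomials $q$ and $r$.
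- **(A1)** $Q$, $Q_T$ and $R$ are symmetric, with $Q\succeq0$, $Q_T\succeq0$ and $R\succ0$.
- **(A2)** $q^\ell:=q(\lambda^\ell)\ge0$ and $r^\ell:=r(\lambda^\ell)>0$ for $\ell=0,\dots,L$.

For pairs of functions $\xi=(x,u)$ and $\eta=(y,z)$, define the symmetric bilinear form
$$
[\xi,\eta]=\int_0^T\bigl(\langle QxG,y\rangle+\langle RuH,z\rangle\bigr)dt+\langle Q_Tx(T)G,y(T)\rangle. \tag{2}
$$
In Problem 1, the cost of a trajectory $\xi$ is $[\xi,\xi]$. The assumptions give $G\succeq0$ and $H\succ0$, so
$$
c(x,u)=\|Q^{1/2}xG^{1/2}\|^2+\|R^{1/2}uH^{1/2}\|^2, \tag{3}
$$
and likewise $c_T\ge0$. Hence every pair $\xi=(x,u)$ has $[\xi,\xi]\ge0$, with strict inequality when $u\neq0$.

## III. Spectral decomposition of the coupling matrix

Let $v^1,\dots,v^L$ be orthonormal eigenvectors of $M$ for $\lambda^1,\dots,\lambda^L$. Define
$$
\Pi^\ell=v^\ell(v^\ell)^\top\quad(1\le\ell\le L),\qquad
\Pi^0=I-\sum_{\ell=1}^L\Pi^\ell .
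$$
The matrix $\Pi^0$ projects onto the kernel of $M$. These orthogonal projections sum to $I$, commute with $M$, and satisfy $\Pi^k\Pi^\ell=0$ for $k\ne\ell$. By (A0),
$$
\Pi^\ell M=\lambda^\ell\Pi^\ell,\qquad
\Pi^\ell G=q^\ell\Pi^\ell,\qquad
\Pi^\ell H=r^\ell\Pi^\ell. \tag{4}
$$
For $\ell=0,\dots,L$, write
$$
x^\ell=x\Pi^\ell,\qquad u^\ell=u\Pi^\ell,\qquad
A^\ell=A+\lambda^\ell D,\qquad B^\ell=B+\lambda^\ell E.
$$
In the terminology of [2], $x^1,\dots,x^L$ are the eigenstates and $x^0$ is the auxiliary state $\breve x$. The matrices $P^0$ and $K^0$ below are their $\breve P$ and $\breve K$.

## IV. The main results: Optimality by superposition

### A. Finite horizon setup

**Theorem 1** ([2, Theorem 1]). *Assume (A0)–(A2). For $\ell=0,\dots,L$, let $P^\ell\colon[0,T]\to\mathbb R^{d_x\times d_x}$ solve the Riccati equation*
$$
-\dot P^\ell=(A^\ell)^\top P^\ell+P^\ell(A^\ell-B^\ell K^\ell)+q^\ell Q,
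\qquad K^\ell:=(r^\ell R)^{-1}(B^\ell)^\top P^\ell, \tag{5}
$$
*with $P^\ell(T)=q^\ell Q_T$. Then Problem 1 has a unique optimal control, generated by the feedback*
$$
u_i(t)=-\sum_{\ell=0}^L K^\ell(t)\,x_i^\ell(t),\qquad i=1,\dots,n. \tag{6}
$$

The statement presupposes the classical fact that (5) is solvable on $[0,T]$. For completeness, this is proved in the Appendix.

*Proof.* Let $\xi=(x,u)$ be the trajectory generated by (6), and put $p^\ell=P^\ell x^\ell$. Multiplying (6) and (1) on the right by $\Pi^\ell$ gives $u^\ell=-K^\ell x^\ell$ and $\dot x^\ell=(A^\ell-B^\ell K^\ell)x^\ell$. So, by (5),
$$
-\dot p^\ell=(A^\ell)^\top p^\ell+q^\ell Qx^\ell,\qquad
0=(B^\ell)^\top p^\ell+r^\ell Ru^\ell,\qquad
p^\ell(T)=q^\ell Q_Tx^\ell(T).
$$
Every term ends in the factor $\Pi^\ell$. By (4), we may therefore replace the scalars $\lambda^\ell,q^\ell,r^\ell$ by right multiplication by $M,G,H$. The coefficients then no longer depend on $\ell$, so the sum $p=\sum_{\ell=0}^L p^\ell$ satisfies
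$$
-\dot p=A^\top p+D^\top pM+QxG,\qquad
0=B^\top p+E^\top pM+RuH,\qquad
p(T)=Q_Tx(T)G. \tag{7}
$$
For any trajectory $\eta=(y,z)$, equations (1) and (7) give, almost everywhere,
$$
\begin{aligned}
\frac{d}{dt}\langle p,y\rangle
&=\langle\dot p+A^\top p+D^\top pM,\,y\rangle+\langle B^\top p+E^\top pM,\,z\rangle\\
&=-\langle QxG,y\rangle-\langle RuH,z\rangle.
\end{aligned} \tag{8}
$$
Integrating over $[0,T]$, we get
$$
[\xi,\eta]=\langle p(0),x(0)\rangle. \tag{9}
$$
The right side does not depend on $\eta$. Hence $[\xi,\eta]=[\xi,\xi]$, and so
$$
J(z)-J(u)=[\eta-\xi,\eta-\xi], \tag{10}
$$
which is positive unless $z=u$. ∎

**Remark 1.** Equation (5) and its terminal condition depend on $\ell$ only through $\lambda^\ell$. If $M$ has $L_{\rm dist}$ distinct non-zero eigenvalues, there are thus only $L_{\rm dist}+1$ equations to solve, as observed in [2].

**Remark 2.** Assumption (A0) is used only for (4) and for the symmetry and positivity of $G$ and $H$. The proof is unchanged for any pairwise commuting symmetric matrices $M$, $G\succeq0$ and $H\succ0$. One takes the $\Pi^\ell$ to be the orthogonal projections onto their joint eigenspaces, and $(\lambda^\ell,q^\ell,r^\ell)$ to be the corresponding eigenvalues. Cost couplings that share eigenvectors with $M$ are treated in the journal version of [2].

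### B. Infinite horizon setup

Put $C^\ell=(q^\ell Q)^{1/2}$. The following condition combines assumptions (A3) and (A4) of [2].

- **(A3)** For $\ell=0,\dots,L$, the pair $(A^\ell,B^\ell)$ is stabilizable and the pair $(A^\ell,C^\ell)$ is detectable.

We use one standard fact [13]. Under (A1)–(A3), the algebraic Riccati equation obtained by setting $\dot P^\ell=0$ in (5) has exactly one symmetric positive semi-definite solution $P^\ell$, and for this solution $A^\ell-B^\ell K^\ell$ is Hurwitz.

**Theorem 2** ([2, Theorem 2]). *Assume (A0)–(A3). With these constant gains $K^\ell$, the feedback (6) generates the unique optimal control for Problem 2.*

*Proof.* Define $\xi=(x,u)$ and $p$ as before. They decay exponentially, so $J(u)<\infty$. Identity (8) still holds, since it does not use the terminal condition.

Let $\eta=(y,z)$ be a trajectory of finite cost, and write $y^\ell=y\Pi^\ell$ and $z^\ell=z\Pi^\ell$. By (3), both $z^\ell$ and $C^\ell y^\ell=Q^{1/2}yG^{1/2}\Pi^\ell$ are square integrable on $[0,\infty)$. Choose $S$ so that $A^\ell+SC^\ell$ is Hurwitz. Then
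$$
\dot y^\ell=(A^\ell+SC^\ell)y^\ell+\bigl(B^\ell z^\ell-SC^\ell y^\ell\bigr)
$$
is a stable system with a square integrable input. By variation of constants and the Cauchy–Schwarz inequality, each $y^\ell$ is bounded. Hence $\langle p(t),y(t)\rangle\to0$ as $t\to\infty$.

Now take (2) with $T=\infty$ and no terminal term. Integrating (8) over $[0,\infty)$ gives (9), and (10) follows as before. ∎

### C. Remarks on the comparison with earlier proofs

The table lists the steps that each route to Theorem 1 requires. The two middle columns refer to the routes of Section I-A, applied to the present model.

| Step | Proof in [2] | Change of coordinates | Structured Riccati solution | This paper |
|---|---|---|---|---|
| Decompose the cost | yes | yes | no | no |
| Decompose all competing trajectories and pass to subproblems | yes | yes | no | no |
| Form and verify a Riccati equation for the whole network | no | no | yes | no |
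| LQR theorem | quoted | quoted | quoted | obtained as the case $n=1$ |

Theorem 1 contains the finite horizon LQR theorem for constant coefficients, so every proof must either quote that theorem or reprove it. If it is granted, the two middle routes are also short, and the saving here lies in the complete argument. For $n=1$, our proof is just the costate proof of the LQR theorem. The network adds only a projection of the closed-loop equations and a sum over $\ell$. Since only linear equations are summed, no cross terms between eigendirections have to be cancelled in the cost.

## V. Generalization to stochastic systems

### A. Stochastic control problem

Let $F\in\mathbb R^{d_x\times d_w}$, and let the entries of $w(t)\in\mathbb R^{d_w\times n}$ be independent standard Brownian motions. Keep $x(0)$ deterministic and replace (1) by
$$
dx=(Ax+Bu+DxM+EuM)\,dt+F\,dw. \tag{11}
$$

**Problem 3.** Minimize $J(u)=\mathbb E\bigl[\int_0^Tc(x,u)\,dt+c_T(x(T))\bigr]$ subject to (11), over controls that are progressively measurable for the filtration of $w$.

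By (3), a control of finite cost satisfies $\mathbb E\int_0^T\|u\|^2dt<\infty$, so we consider only such controls. The corresponding states have bounded second moments on $[0,T]$.

### B. Optimal control solution

**Theorem 3** ([2, Theorem 3]). *Assume (A0)–(A2). The feedback of Theorem 1 generates the optimal control for Problem 3, which is unique up to $dt\otimes d\mathbb P$-null sets. The optimal cost is*
$$
V=\sum_{\ell=0}^L\Bigl(\langle P^\ell(0)x^\ell(0),x^\ell(0)\rangle
+\operatorname{Tr}(\Pi^\ell)\int_0^T\operatorname{Tr}\bigl(P^\ell(t)FF^\top\bigr)\,dt\Bigr).
$$

*Proof.* Define $\xi$ and $p$ as in the proof of Theorem 1, with (11) in place of (1). Now $dx^\ell$ has the extra term $F\,dw\,\Pi^\ell$. So the only change in (7) is that $dp$ has the extra term $\sum_\ell P^\ell F\,dw\,\Pi^\ell$.

Let $\eta=(y,z)$ be any trajectory of (11). Itô's product rule adds two kinds of terms to (8). The first are stochastic integrals, which have mean zero because $p$ and $y$ have bounded second moments. The second is the covariation
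$$
\sum_{\ell=0}^L\langle F\,dw,\,P^\ell F\,dw\,\Pi^\ell\rangle
=\sum_{\ell=0}^L\operatorname{Tr}(\Pi^\ell)\operatorname{Tr}(P^\ell FF^\top)\,dt,
$$
where we used $dw^\top N\,dw=\operatorname{Tr}(N)\,I\,dt$ with $N=F^\top P^\ell F$.

Integrate and take expectations. Since $p^\ell=p^\ell\Pi^\ell$, we have $\langle p^\ell(0),x(0)\rangle=\langle p^\ell(0),x^\ell(0)\rangle$, and we obtain $\mathbb E[\xi,\eta]=V$ for every $\eta$. In particular $J(u)=V$, and
$$
J(z)-J(u)=\mathbb E[\eta-\xi,\eta-\xi],
$$
which is positive unless $z=u$ almost everywhere. ∎

The node-by-node formula for $V$ in [2] follows on substituting the diagonal entries $\Pi^\ell_{ii}=(v_i^\ell)^2$ for $\ell\ge1$ and $\Pi^0_{ii}=1-\sum_{\ell=1}^L(v_i^\ell)^2$.

## VI. Conclusion

Under (A0)–(A2), each small Riccati equation produces a solution of the linear costate equations of the whole network. Adding these solutions and integrating by parts once proves that the feedback of Gao and Mahajan is the unique finite horizon optimum, and (10) gives the exact excess cost of any other control. For the infinite horizon, under (A3), one checks in addition that a boundary term vanishes. For additive noise, one adds an Itô term that does not depend on the control.

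## Appendix: Solvability of the Riccati differential equations

We recall the classical argument that, under (A1) and (A2), equation (5) with its terminal condition has a unique solution on $[0,T]$.

Fix $\ell$. The right side of (5) is polynomial in $P^\ell$, so there is a unique solution on a maximal interval $(\tau,T]$. Its transpose solves the same terminal value problem, so it is symmetric. Suppose that $\tau\ge0$, and let $s\in(\tau,T)$.

The proof of Theorem 1 needs (5) only on the time interval under consideration. Apply it on $[s,T]$ with $n=1$, $(M,G,H)=(\lambda^\ell,q^\ell,r^\ell)$ and the single projection $1$. By (9) and (10), $a^\top P^\ell(s)a$ is the least cost from the state $a$ at time $s$. It therefore lies between $0$ and the cost of the zero control, which is at most $\kappa\|a\|^2$ for a constant $\kappa$ independent of $a$ and of $s\in[0,T]$.

Thus the symmetric matrix $P^\ell$ is bounded on $(\tau,T]$, so the solution extends beyond $\tau$. This contradicts maximality, and hence $\tau<0$. ∎
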